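# OPTIMAL EVALUATION COUNTS FOR CONVEX SINGLE-FACILITY NETWORK LOCATION

Claude

*Autonomous unpublished manuscript*

We consider the location of one facility on a network of $n$ nodes and $m$ arcs, when cost is a convex function of distances that is known only through its evaluations. The general algorithm of Hooker (1986) performs $O(mn)$ line searches. Let the cost have Lipschitz constant $L$ in a normalized $L_p$ norm, let $b$ be the greatest arc length, and let $\rho=Lb/\varepsilon\ge1$. We find an $\varepsilon$-optimal location with $O(m\rho^{p/(p+1)})$ evaluations when $\rho\le n^{1+1/p}$, and with $O(mn\log(2\rho/n^{1+1/p}))$ otherwise. When $m\ge2n$, and $n$ and $\rho$ exceed absolute constants, these worst-case bounds are optimal up to a constant factor, even among randomized algorithms that use subgradients. We also treat exact solution. If the cost is nondecreasing and the arc lengths are independent, with bounded densities relative to their ranges, then $O(n^2)$ line searches and $O(n^2+m\log n)$ further evaluations suffice in expectation.

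---

A convex function of distances is generally not convex as a function of position on a network. Hooker (1986) overcame this difficulty by cutting the arcs into $O(mn)$ "treelike segments," each of which yields a convex line search. He also gave two devices for discarding segments. They performed well in his experiments, but neither lowers his worst-case bound.

Our purpose is to determine how many evaluations of the cost the problem really requires. We give an algorithm for arbitrary convex costs, and a lower bound that matches it simultaneously in the size of the network, the precision, and the norm in which the cost is Lipschitz. To illustrate, let the permitted error be $Lb/n$. Both Hooker's method and a grid search then need on the order of $mn$ evaluations. We show that the right number is $\Theta(mn^{1/2})$ for $p=1$ and $\Theta(mn^{2/3})$ for $p=2$, provided $m\ge2n$.

The approach rests on one observation. Two well separated intervals of an arc can both appear to conceal a deep minimum only if many nodes change their shortest route in or between them. Since a node changes route at most once on an arc, few intervals need attention.

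Section 1 states the problem and reviews earlier work. Section 2 derives a bound on an interval and makes the observation precise. Section 3 presents the algorithm, Section 4 establishes its complexity, and Section 5 proves the matching lower bound. Section 6 improves the exact algorithm for nondecreasing costs and random arc lengths. Section 7 records what remains unsettled.

## 1. The Problem and Earlier Work

Let $G$ be a connected network with nodes $v_1,\dots,v_n$ and $m$ arcs, without loops or parallel arcs. Arc $A$ has length $b_A>0$, and $b=\max_A b_A$. For a point $x\in G$, write $d(x)=(d(x,v_1),\dots,d(x,v_n))$. Given a convex $f:R^n\to R$, the problem is to find
$$z^*=\min_{x\in G}z(x),\qquad z(x)=f(d(x)).\tag{1}$$
A point $x$ is *$\varepsilon$-optimal* if $z(x)\le z^*+\varepsilon$. One evaluation of $f$ takes time $g(n)$.

Precision must be measured against the scale of $f$. Choose weights $\mu_i\ge0$ that sum to one, and put $\|y\|_p=(\sum_i\mu_i|y_i|^p)^{1/p}$ for $1\le p<\infty$, and $\|y\|_\infty=\max_i|y_i|$. Let $L>0$ satisfy
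$$|f(y)-f(y')|\le L\|y-y'\|_p\tag{2}$$
on the open set $\mathcal D=\{y:\|y-d(x)\|_\infty<2b\text{ for some }x\in G\}$. When the weights are positive, every convex $f$ satisfies (2) for each $p$ and some $L$. We put $\rho=Lb/\varepsilon$ and assume $\rho\ge1$. For $p=\infty$, read $1/p$ as $0$ and $p/(p+1)$ as $1$.

Many equity-sensitive costs have a constant $L$ for small $p$ and equal weights:

- The mean distance plus the Gini term $n^{-2}\sum_{i<j}|d_i-d_j|$ has $p=1$, $L=2$.
- The mean of the largest $\lceil n/10\rceil$ distances has $p=1$, $L=10$.
- The mean plus the standard deviation has $p=2$, $L=2$.

A separable cost whose $i$th term has Lipschitz constant $w_i$ has $p=1$, $L=\sum_iw_i$ and $\mu_i=w_i/L$. The maximum distance has $p=\infty$, $L=1$.

Hooker showed that each arc consists of at most $n-1$ treelike segments, on each of which $d(x)$ is affine and $z$ is therefore convex. Treating the number of evaluations in a line search as a constant, he obtained the complexity $O(mn(n+g(n)))$ and showed that his algorithm can take this long (his Lemma 8 and Theorem 4). If each line search is run only until its error is $\varepsilon$, the method uses $O(mn\log(2+\rho/n))$ evaluations. Alternatively, $z$ is $L$-Lipschitz along arcs, so a grid search or the method of Shubert (1972) uses $O(m\rho)$. The best general bound that we know of is thus
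$$O\big(m\min\{\rho,\ n\log(2+\rho/n)\}\big).\tag{3}$$

Other exact methods exploit particular cost functions. Examples are the center algorithm of Kariv and Hakimi (1979), the finite dominating sets of Hooker, Garfinkel and Chen (1991), and the ordered median algorithms of Kalcsics et al. (2002). Branch and bound over subintervals of arcs is due to Berman, Drezner and Krass (2011), among others, and our algorithm is of that type. We know of no worst-case analysis of such a method that improves (3) for general convex costs. The exponent $1/2$ is familiar from piecewise linear approximation of univariate convex functions (Rote 1992), which can be applied term by term to separable costs.

The closest lower bounds concern other feasible sets. Nemirovski and Yudin (1983) treated convex domains, and Braun, Guzmán and Pokutta (2017) obtained sharp randomized bounds by reduction to string guessing. Basu et al. (2023) multiplied continuous lower bounds by the number of fibers of a mixed-integer set. Section 5 borrows from all three. The new task there is to realize many independent searches as distances in a small network, with a nondecreasing cost and a controlled Lipschitz constant.

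## 2. Bounds on an Interval

Fix an arc $A=(u,w)$ and identify each of its points with its position $t\in[0,b_A]$, measured from $u$. Then
$$d_i(t)=\min\{d(u,v_i)+t,\ d(w,v_i)+b_A-t\}.$$
This function has slope $1$ to the left of the *breakpoint* $s_i=\frac12[d(w,v_i)-d(u,v_i)+b_A]$ and slope $-1$ to the right.

For an interval $I=[r,t]$ of length $\ell>0$, let $B(I)=\{i:r<s_i<t\}$. Let $e_I$ be the vector whose $i$th component is $1$ if $s_i\ge t$, $-1$ if $s_i\le r$, and $0$ otherwise. For $x\le x'$ in $I$ we have
$$d(x')-d(x)=(x'-x)(e_I+\xi),\tag{4}$$
where $\xi$ vanishes outside $B(I)$ and $\|\xi\|_\infty\le1$.

Put $\eta(I)=L\|1_{B(I)}\|_p$, where $1_B$ is the indicator vector of $B$. By (2), a subgradient $\lambda$ of $f$ at a point of $\mathcal D$ satisfies $|\lambda\cdot y|\le L\|y\|_p$ for all $y$. In particular,
$$\sum_{i\in B(I)}|\lambda_i|\le\eta(I)\le L.\tag{5}$$

We estimate the slopes of $z$ at the ends of $I$ in either of two ways. If subgradients are available, take $\lambda\in\partial f(d(r))$ and $\lambda'\in\partial f(d(t))$, and set
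$$a(I)=\lambda\cdot e_I-\sum_{i\in B(I)}|\lambda_i|,\qquad a'(I)=\lambda'\cdot e_I+\sum_{i\in B(I)}|\lambda'_i|.\tag{6}$$
This adapts Hooker's Lemma 6 to subintervals, and it requires no knowledge of $L$, $p$ or $\mu$. If these are known, function values suffice, for we can set
$$a(I)=\frac{z(r)-f(d(r)-\ell e_I)}{\ell}-\eta(I),\qquad a'(I)=\frac{f(d(t)+\ell e_I)-z(t)}{\ell}+\eta(I).\tag{7}$$
We suppose that one of the two rules is used throughout, and define
$$\beta(I)=\max\big\{z(r)+\ell\min(a(I),0),\ \ z(t)-\ell\max(a'(I),0)\big\}.$$

**Lemma 1.** *Under either rule, $z(x)\ge\beta(I)$ for all $x\in I$.*

**Proof.** Under (6), the subgradient inequality and (4) give
$$z(x)\ge z(r)+(x-r)a(I),\qquad z(x)\ge z(t)-(t-x)a'(I),$$
and the lemma follows. The subgradient inequality also shows that the first quotient in (7) is at most $\lambda\cdot e_I$, and that the second is at least $\lambda'\cdot e_I$. By (5), passing from (6) to (7) can only lower $a(I)$ and raise $a'(I)$. ∎

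For $\delta>0$, call $I$ *$\delta$-deep* if $\beta(I)\le\min\{z(r),z(t)\}-\delta$. Such an interval satisfies
$$a(I)\le-\delta/\ell,\qquad a'(I)\ge\delta/\ell,\qquad \ell\ge\delta/(2L).\tag{8}$$
The last inequality holds because $|a(I)|\le2L$.

**Lemma 2.** *Let $I=[r,t]$ and $I'=[r',t']$ be $\delta$-deep intervals of length $\ell$ on one arc, with $r'-t\ge3\ell$. Then $H=[r,t']$ satisfies $\eta(H)\ge\delta/(7\ell)$.*

**Proof.** Write $\eta=\eta(H)$. Let $\theta=0$ under rule (6) and $\theta=\ell$ under rule (7), and consider the points of $\mathcal D$
$$y=d(t)+\theta e_I,\qquad y'=d(r')-\theta e_{I'}.$$
There are $\lambda\in\partial f(y)$ and $\lambda'\in\partial f(y')$ with
$$a'(I)\le\lambda\cdot e_I+\eta,\qquad a(I')\ge\lambda'\cdot e_{I'}-\eta.$$
Under (6), take the subgradients used in that rule. Under (7), any subgradients will do, since $z(t)\ge f(y)-\ell\lambda\cdot e_I$ and $z(r')\ge f(y')+\ell\lambda'\cdot e_{I'}$.

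The vectors $e_I-e_H$ and $e_{I'}-e_H$ vanish outside $B(H)$ and have components in $[-1,1]$. Thus (5) and (8) yield
$$\lambda\cdot e_H\ge\delta/\ell-2\eta,\qquad\lambda'\cdot e_H\le-\delta/\ell+2\eta.$$
Applying (4) on $H$, we can also write $y'-y=(r'-t-2\theta)(e_H+\xi)$, where $\xi$ vanishes outside $B(H)$ and
$$\|\xi\|_\infty\le\frac{r'-t+2\theta}{r'-t-2\theta}\le5.$$
Convexity gives $(\lambda'-\lambda)\cdot(y'-y)\ge0$. Therefore
$$0\le(\lambda'-\lambda)\cdot(e_H+\xi)\le-2\delta/\ell+4\eta+10\eta,$$
which is the assertion. ∎

## 3. Bisection Algorithm

The algorithm keeps a list of intervals that cover $G$. It never constructs the treelike segments.

*Step 0.* Compute the distances between nodes. Place every arc on the list and compute its bound $\beta$. Let $z_{\min}$ be the least value of $z$ at a node.

*Step 1.* Select a listed interval $I$ with the smallest bound. If $\beta(I)\ge z_{\min}-\varepsilon$, stop and return a point with value $z_{\min}$.

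*Step 2.* Evaluate $z$ at the midpoint of $I$ and update $z_{\min}$. Replace $I$ by its two halves, compute their bounds, and go to Step 1.

Let $\Delta_A=\min_{x\in A}z(x)-z^*$ be the amount by which arc $A$ falls short of optimality.

**Lemma 3.** *The point returned is $\varepsilon$-optimal. Every interval of $A$ that is bisected is $\max\{\varepsilon,\Delta_A\}$-deep.*

**Proof.** The list covers $G$, so Lemma 1 shows that the selected interval has $\beta(I)\le z^*$. At termination, therefore, $z_{\min}\le z^*+\varepsilon$. If $I$ is bisected, then also $\beta(I)<z_{\min}-\varepsilon$. The second claim follows because the values of $z$ at the ends of $I$ are at least $z_{\min}$ and at least $z^*+\Delta_A$. ∎

## 4. Worst-Case Complexity

For $\rho\ge1$ define
$$\Phi_p(n,\rho)=K\Big(1+\log_2\frac{\rho}{K^{1+1/p}}\Big),\qquad K=\min\{n,\rho^{p/(p+1)}\}.\tag{9}$$
Thus $\Phi_p(n,\rho)$ is $\rho^{p/(p+1)}$ when $\rho\le n^{1+1/p}$, and $n\log_2(2\rho/n^{1+1/p})$ otherwise.

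The *intervals of level $k$* on an arc are its $2^k$ equal parts. We count the deep ones level by level, in the manner of Birman and Solomjak (1967).

**Lemma 4.** *If $\rho\ge\max\{1,Lb_A/\delta\}$, then arc $A$ has at most $48\Phi_p(n,\rho)$ $\delta$-deep intervals in all levels together.*

**Proof.** Let $N_k$ be the number at level $k$. Clearly $N_k\le2^k$, and (8) shows that $N_k=0$ when $2^k>2\rho$.

Take the deep intervals of level $k$ from left to right and form $\lfloor N_k/5\rfloor$ groups of five. Lemma 2 applies to the first and last interval of each group. The resulting intervals $H$ have disjoint interiors, so the sets $B(H)$ are disjoint. Each is nonempty, since $\eta(H)>0$. For finite $p$, each has weight
$$\sum_{i\in B(H)}\mu_i\ge(2^k/7\rho)^p.$$
It follows that $N_k\le5n+4\le7n$. For finite $p$ and $2^k\le2\rho$ it also follows that
$$N_k\le5(7\rho/2^k)^p+4\le9(7\rho/2^k)^p.\tag{10}$$

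The levels with $2^k\le K$ contribute at most $2K$. The levels with $2^k>7\rho K^{-1/p}$ contribute nothing if $p=\infty$. If $p$ is finite they contribute at most $18K$, because the bounds (10) then begin below $9K$ and at least halve at each level.

At most $4+\log_2(\rho/K^{1+1/p})$ levels remain, and each has $N_k\le7K$. This is immediate if $K=n$. Otherwise $\rho=K^{1+1/p}$, and $N_k\le2^k\le7\rho K^{-1/p}=7K$. Adding the three contributions proves the lemma. ∎

A bisection takes a bounded number of evaluations, $O(n)$ arithmetic operations, and a bounded number of heap operations. The distances in Step 0 take time $O(mn+n^2\log n)$ (Fredman and Tarjan 1987). Lemmas 3 and 4 now give the main result.

**Theorem 1.** *Let $f$ be convex and satisfy (2), and let $\rho=Lb/\varepsilon\ge1$. The algorithm of Section 3 finds an $\varepsilon$-optimal location with*
$$Q=O\big(m\,\Phi_p(n,\rho)\big)$$
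*evaluations, in time $O(n^2\log n+Q(n+g(n)+\log Q))$. More precisely,*
$$Q=O\Big(\sum_A\Phi_p(n,\rho_A)\Big),\qquad\rho_A=\max\Big\{1,\frac{Lb_A}{\max\{\varepsilon,\Delta_A\}}\Big\}.$$
*The implied constants are absolute. Under rule (7), only values of $f$ are used. Under rule (6), an evaluation includes a subgradient, and the bounds hold at once for all $L$, $p$ and $\mu$ that satisfy (2).*

For fixed finite $p$, this improves (3) by a power of $n$ whenever $\rho=n^c$ with $0<c<1+1/p$. For $p=\infty$ the first bound agrees in order with (3). The second bound shows that the work on an arc with $\Delta_A>0$ stays bounded as $\varepsilon\to0$.

## 5. A Lower Bound for Every Algorithm

We now let an algorithm know the network and query any $y\in R^n$. It receives $f(y)$ and one subgradient at $y$, and it must succeed however the subgradients are chosen. Throughout this section $\mu_i=1/n$, and
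$$n\ge2^{17},\qquad 2n\le m\le n^2,\qquad\rho\ge2^{34}.\tag{11}$$
By scaling lengths and costs we may take $b=6$ and $L=320$, so that $\varepsilon=1920/\rho$. With $K$ as in (9), put
$$k=\lfloor2^{-17}K\rfloor\ge1,\qquad J=1+\Big\lfloor\tfrac14\log_2\frac{\rho}{K^{1+1/p}}\Big\rfloor,\qquad\kappa=k^{-1-1/p}.$$
These choices ensure that
$$\kappa16^{-J}/3\ge2^{13}/(3\rho)>\varepsilon.\tag{12}$$

We first build the network. Let $q$ be the largest power of two not exceeding $\sqrt m/20$, so that $q\ge16$. Let $X$ be the set of binary vectors of length $\log_2q$, and let $\langle\alpha,\gamma\rangle\in\{0,1\}$ be the inner product modulo 2. Put $r_j=-1+2j/k$ for $j=0,\dots,k$.

Create nodes $u_\alpha,w_\alpha$ for each nonzero $\alpha\in X$, *code nodes* $U_\gamma,W_\gamma$ for each $\gamma\in X$, and *terminals* $T_0,\dots,T_k$. For all values of the indices, create

- *main arcs* $(u_\alpha,w_{\alpha'})$ of length $4$;
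- arcs $(u_\alpha,U_\gamma)$ and $(w_\alpha,W_\gamma)$ of length $1+\langle\alpha,\gamma\rangle$;
- arcs $(U_0,T_j)$ of length $5-r_j$ and $(W_0,T_j)$ of length $5+r_j$.

The other nodes are leaves, attached by arcs of length 1. Each code node receives $\lfloor n/(20q)\rfloor\ge n/(40q)$ leaves. Each terminal receives $\lfloor n/(20(k+1))\rfloor\ge n/(80k)$ leaves. At most $2n/5$ nodes have now been used. Divide the rest evenly between $U_0$ and $W_0$ as additional leaves, so that each has at least $n/4$. The network has $n$ nodes and at most $3q^2+2(k+1)+n\le m$ arcs.

For a code node or terminal $v$, let $\bar y(v)$ be the mean of the components of $y$ at the leaves of $v$, minus 1. If $y=d(x)$ and $x$ is not on a leaf arc of $v$, then $\bar y(v)=d(x,v)$. Define
$$\Gamma(y)=\max\{\bar y(U_0),\bar y(W_0)\}-4.$$
A point of a main arc has *coordinate* $t$ if it lies $2+t$ from the $u$ end, and it is *central* if $|t|\le1$.

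**Lemma 5.** *A central point $x$ of $(u_\alpha,w_{\alpha'})$ with coordinate $t$ satisfies*
$$d(x,U_\gamma)=3+t+\langle\alpha,\gamma\rangle,\quad d(x,W_\gamma)=3-t+\langle\alpha',\gamma\rangle,\quad d(x,T_j)=8-|t-r_j|,$$
*and $\Gamma(d(x))=|t|-1$. Every noncentral point of the network has $\Gamma(d(x))\ge0$.*

**Proof.** Let the *left side* consist of the nodes $u_\alpha$ and $U_\gamma$, the arcs among them, and their leaf arcs. Define the right side likewise. The sides are joined only by main arcs and by the routes $U_0T_jW_0$ of length 10. Every point of one side is therefore at least 5 from every code node of the other.

A path from $x$ to $U_\gamma$ through $w_{\alpha'}$ thus has length at least $7-t\ge6$. Through $u_\alpha$ the direct arc is best, since it has length at most 2 and every arc has length at least 1. This gives the first formula, and the second is symmetric. A path to $T_j$ arrives from $U_0$ or $W_0$, which gives the third. The value of $\Gamma$ follows.

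A main-arc point with $t>1$ is at least 4 from $U_0$, and a point of the right side is at least 5 from $U_0$. The symmetric statements hold for $W_0$. A point of a route $U_0T_jW_0$ lies at least 5 along the route from one end. It is then at least 5 from that end in the network, because $d(U_0,W_0)\ge5$. Points on leaf arcs of $T_j$ are at least as far as $T_j$. ∎

Next we need a family of univariate functions, a variant of the nested construction of Nemirovski and Yudin and of Braun et al. For a string $\sigma\in\{-1,1\}^i$, put
$$c_\sigma=2\sum_{l=1}^i\sigma_l4^{-l},\qquad V_\sigma(\tau)=4^{-i}\big(|\tau-c_\sigma|-4^{-i}\big).$$
Let $\bar V_\sigma$ be the maximum of $V_\pi$ over the nonempty prefixes $\pi$ of $\sigma$, including $\sigma$ itself. This function is convex and 1-Lipschitz. If $\pi$ is a prefix of length $i\ge0$, then $|c_\sigma-c_\pi|\le\frac234^{-i}$. For $\sigma$ of length $J$ it follows that
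$$|c_\sigma|\le\tfrac23,\qquad\bar V_\sigma(c_\sigma)\le-16^{-J}/3,\qquad\bar V_\sigma\le\tfrac5{16}\ \text{ on }[-1,1].\tag{13}$$

Each real $\tau$ determines a *guess* $\omega\in\{-1,1\}^J$. Successively, let $\omega_i=1$ if $\tau\ge c_{(\omega_1,\dots,\omega_{i-1})}$, and $\omega_i=-1$ otherwise. Put $\omega^i=(\omega_1,\dots,\omega_{i-1},-\omega_i)$. Associate with $\tau$ the convex functions
$$\psi_i=\bar V_{\omega^i}\quad(1\le i\le J),\qquad\psi_{J+1}=\max\{0,\bar V_\omega\}.$$

**Lemma 6.** *We have $\psi_1(\tau)\ge\dots\ge\psi_{J+1}(\tau)$. Suppose that $\sigma\in\{-1,1\}^J$ first differs from $\omega$ at position $i$, where $i=J+1$ if $\sigma=\omega$. Then $\max\{0,\bar V_\sigma(\tau)\}=\psi_i(\tau)$. If $i\le J$, then also $\psi_i\le\bar V_\sigma$ everywhere.*

**Proof.** Fix $i\le J$. Let $\pi=(\omega_1,\dots,\omega_{i-1})$ and $E=|\tau-c_\pi|+4^{-i}$. By the choice of $\omega_i$, we have $V_{\omega^i}(\tau)=4^{-i}E>0$, and the other extension of $\pi$ of length $i$ gives no greater value. A longer extension $\sigma$ satisfies
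$$V_\sigma(\tau)\le4^{-i-1}\big(|\tau-c_\pi|+\tfrac834^{-i}\big)\le4^{-i}E.$$
Hence $\psi_i(\tau)\ge\max\{0,\bar V_\sigma(\tau)\}$ for every proper extension $\sigma$ of $\pi$. In particular $\psi_i(\tau)\ge\psi_{i+1}(\tau)$. If $\sigma$ begins with $\omega^i$, then $\psi_i\le\bar V_\sigma$ by definition, and equality at $\tau$ follows. The case $\sigma=\omega$ is the definition of $\psi_{J+1}$. ∎

We can now define the costs. A *cell* $C=(\alpha,\alpha',j)$, where $1\le j\le k$, is the part of main arc $(u_\alpha,w_{\alpha'})$ with coordinates in $[r_{j-1},r_j]$. There are $M=(q-1)^2k$ cells. For each, define the affine functions
$$P_C(y)=\frac2q\sum_{\gamma:\langle\alpha,\gamma\rangle=1}\bar y(U_\gamma)+\frac2q\sum_{\gamma:\langle\alpha',\gamma\rangle=1}\bar y(W_\gamma)-8,$$
$$R_C(y)=1+\frac k2\big(\bar y(T_{j-1})+\bar y(T_j)-16\big),\qquad\tau_C(y)=\frac k2\big(\bar y(T_j)-\bar y(T_{j-1})\big).$$
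Let $y=d(x)$, where $x$ is central with coordinate $t$. Lemma 5 gives three facts.

(a) $P_C(y)=0$ if $x$ is on the arc of $C$, and $P_C(y)\le-\frac12$ otherwise. Indeed, for distinct nonzero $\alpha$ and $\tilde\alpha$, exactly half of the $\gamma$ with $\langle\alpha,\gamma\rangle=1$ have $\langle\tilde\alpha,\gamma\rangle=1$.

(b) $R_C(y)$ is $-k$ times the distance from $t$ to $[r_{j-1},r_j]$.

(c) $|\tau_C(y)|\le1$, and $\tau_C$ increases linearly from $-1$ to $1$ across $C$.

Give each cell a string $\sigma_C\in\{-1,1\}^J$, and put
$$F_C=P_C+\kappa\big[R_C+\max\{0,\bar V_{\sigma_C}(\tau_C)\}\big],\qquad F_C^*=P_C+\kappa\big[R_C+\bar V_{\sigma_C}(\tau_C)\big].$$
Let $f_0$ be the maximum of $\Gamma$ and all the $F_C$. Let $f_C$ be the same maximum, with the single term $F_C$ replaced by $F_C^*$. Note that $f_C\le f_0$.

**Lemma 7.** *The functions $f_0$ and $f_C$ are convex and nondecreasing, and they satisfy (2) on $R^n$ with $L=320$. Every point $x$ has $f_0(d(x))\ge0$. Every $\varepsilon$-optimal point $x$ for $f_C$ has $f_C(d(x))<0$.*

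**Proof.** Convexity is clear. Since $\bar V_{\sigma_C}$ is 1-Lipschitz, each bracket is nondecreasing and $k$-Lipschitz in each of $\bar y(T_{j-1})$ and $\bar y(T_j)$. Thus the costs are nondecreasing.

A mean of $s$ components has Lipschitz constant at most $(n/s)^{1/p}$. The constant of $\Gamma$ is therefore at most 4. That of $P_C$ is at most 160, since each of its two means involves at least $n/80$ components. That of $\kappa$ times a bracket is at most $2\kappa k(80k)^{1/p}\le160$. This proves (2).

At a noncentral point $\Gamma\ge0$, and at a point of $C$ we have $F_C\ge0$. Hence $f_0(d(x))\ge0$ for all $x$.

Finally, consider the point of $C$ at which $\tau_C=c_{\sigma_C}$. It lies at least $1/(3k)$ from both ends of $C$. By (13) and (a)–(c), at this point:

- $\Gamma\le-1/(3k)$;
- $F_{C'}\le-\frac12+\frac5{16}$ for cells $C'$ on other arcs;
- $F_{C'}\le\kappa(-\frac13+\frac5{16})=-\kappa/48$ for other cells on the same arc;
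- $F_C^*\le-\kappa16^{-J}/3$.

Each of these bounds is at most $-\kappa16^{-J}/3$, which is less than $-\varepsilon$ by (12). The last claim follows. ∎

A query need not be the distance vector of a point, and it may probe many cells at once. The next proof shows that this does not help.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le\infty$ and $\mu_i=1/n$, and let (11) hold. There is a network with $n$ nodes, at most $m$ arcs and greatest arc length $b$ on which any randomized algorithm needs at least $c\,m\,\Phi_p(n,\rho)$ queries in the worst case, if it is to find an $\varepsilon$-optimal location with probability at least $2/3$ for every nondecreasing convex cost satisfying (2).*

**Proof.** Suppose the algorithm makes at most $Q$ queries. When it returns $x$, append the query $d(x)$. Choose the strings $\sigma_C$ independently and uniformly.

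We answer a query $y$ to $f_0$ as follows. Make a table with one entry for the function $\Gamma$. For each cell $C$ and each $i=1,\dots,J+1$, add an entry $(C,i)$ for the convex function
$$P_C+\kappa[R_C+\psi_i(\tau_C)],$$
where the $\psi_i$ are those associated with the number $\tau_C(y)$. Sort the entries by nonincreasing value at $y$. By Lemma 6, we can break ties by a fixed rule so that $(C,i)$ always precedes $(C,i+1)$. The table does not depend on the strings.

Now scan the table. At an entry $(C,i)$ with $i\le J$, read the $i$th sign of $\sigma_C$, and stop if it differs from that of the guess determined by $\tau_C(y)$. At $\Gamma$, or at an entry $(C,J+1)$, always stop. In the latter case we say that $C$ is *exposed*.

By Lemma 6, the function at which the scan stops is at most $f_0$ everywhere and equals $f_0$ at $y$. Return its value and one of its subgradients at $y$, chosen by a fixed rule. This is a valid answer for $f_0$.

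Unless the query exposes $C$, that function is also at most $f_C$ everywhere. Since $f_C\le f_0$, the same answer is then valid for $f_C$, and we use it. For the same random choices of the algorithm, the runs on $f_0$ and $f_C$ thus coincide until $C$ is exposed. If the run on $f_C$ succeeds, Lemma 7 shows that the two functions differ at its appended query. Hence success on $f_C$ implies that the run on $f_0$ exposes $C$.

The run on $f_0$ depends on the strings only through the signs read so far. A sign read for the first time therefore stops the scan with conditional probability $\frac12$. There are at most $Q+1$ scans, so the expected number of distinct signs read is at most $2(Q+1)$. A cell can be exposed only after all $J$ of its signs have been read. The expected number of exposed cells is therefore at most $2(Q+1)/J$.

Each cell is exposed with probability at least $2/3$, so $Q+1\ge MJ/3$. Finally, $(q-1)^2\ge m/6400$, $k\ge2^{-18}K$, and $5J\ge1+\log_2(\rho/K^{1+1/p})$. Since $M\ge225$, the theorem follows from (9). ∎

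Hooker's Theorem 4 concerns the behavior of his own algorithm. Theorem 2 applies to all algorithms. For $\rho\ge n^3$, for instance, it shows that neither the factor $mn$ nor the factor $\log\rho$ can be avoided.

## 6. A Further Improvement for Nondecreasing Costs and Random Lengths

At very high precision, then, a gain requires some departure from the worst case. We show that random arc lengths suffice on dense networks. As in Hooker's analysis, we take a line search on a treelike segment as a basic operation and ask for an exact optimum. We assume that $f$ is convex and nondecreasing. We need neither the semiseparability assumed in his Theorem 3 nor a Lipschitz bound.

Fix $f$ and the underlying graph arbitrarily. Let the lengths be independent, with $b_A\in(0,\bar b_A]$ having density at most $\phi/\bar b_A$. This is a smoothed model in the sense of Spielman and Teng (2004). The uniform lengths in Hooker's random experiments have $\phi=1$.

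To *test arc $A$ at level $k$*, evaluate $z$ at the ends of its intervals of level $k$, update the best known value $z_{\min}$, and compute
$$\beta_k(A)=\min_{[r,t]}f\big(d(r)\wedge d(t)\big).$$
Here $[r,t]$ ranges over those intervals and $\wedge$ is the componentwise minimum. This is the corner bound of monotonic optimization (Tuy 2000). It is a lower bound for $z$ on $A$, because each $d_i$ is concave there. A test takes $O(2^k)$ evaluations.

*Step 0.* List all arcs and test each at level 0.

*Step 1.* Stop if no listed arc has a bound below $z_{\min}$. Otherwise select a listed arc $A$ with the smallest bound, and let $k$ be its current level.

*Step 2.* If $2^k<n$, raise $A$ to level $k+1$ and test it. Otherwise perform the line searches on its treelike segments, update $z_{\min}$, and remove $A$ from the list. Go to Step 1.

At termination $z_{\min}=z^*$. Every selected arc satisfies
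$$\beta_k(A)<z_{\min},\qquad\beta_k(A)\le z^*.\tag{14}$$
The second inequality holds because either an optimal arc is still listed or $z_{\min}=z^*$.

Call an arc *essential* if deleting its interior disconnects the network or raises the optimal value. The arc containing an optimal point, together with a tree of shortest paths from that point, uses at most $n$ arcs. No other arc is essential. We bound the work on inessential arcs by a threshold argument of the kind used by Beier and Vöcking (2006).

**Lemma 8.** *The probability that $A$ is inessential and is selected at level $k$ is at most $3\phi2^{-k}$.*

**Proof.** Fix all lengths except $b_A$. We may assume that deleting $A=(u,w)$ leaves a connected network. In that network, let $\zeta$ be the optimal value, and let $d^u,d^w$ be the distance vectors of $u$ and $w$. With $\mathbf 1$ the vector of ones, put
$$Z(t,t')=f\big((d^u+t\mathbf 1)\wedge(d^w+t'\mathbf 1)\big),\qquad Y(s)=\min\{Z(t,t'):t,t'\ge0,\ t+t'=s\}.$$
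Both functions are nondecreasing, and neither they nor $\zeta$ depend on $b_A$.

On $A$ we have $z(t)=Z(t,b_A-t)$ and, for $r\le t$, $f(d(r)\wedge d(t))=Z(r,b_A-t)$. With $\ell=2^{-k}b_A$, it follows that
$$Y(b_A)\ge z^*,\qquad\beta_k(A)\ge Y(b_A-\ell).$$
Suppose $A$ is inessential and is selected at level $k$. Deleting an arc cannot lower the optimal value, so $\zeta=z^*$. By (14) there are two cases.

*Case I.* $\beta_k(A)<\zeta$. Then $Y(b_A-\ell)<\zeta\le Y(b_A)$. Thus $\theta=\inf\{s\ge0:Y(s)\ge\zeta\}$ lies in $[b_A-\ell,b_A]$.

*Case II.* $\beta_k(A)=\zeta<z_{\min}$. We claim that $Y(b_A+\ell)>\zeta$. Otherwise $Z(t,t')\le\zeta$ for some $t,t'\ge0$ with $t+t'=b_A+\ell$. The largest endpoint $r\le t$ of an interval of level $k$ satisfies $r\ge t-\ell$, and hence $b_A-r\le t'$. Then $z_{\min}\le z(r)\le\zeta$, a contradiction. Since $Y(b_A-\ell)\le\zeta$, the number $\theta'=\inf\{s\ge0:Y(s)>\zeta\}$ lies in $[b_A-\ell,b_A+\ell]$.

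The thresholds $\theta$ and $\theta'$ do not depend on $b_A$, and $\ell\le2^{-k}\bar b_A$. Thus $b_A$ must fall in one of two fixed intervals of total length $3\cdot2^{-k}\bar b_A$. The density bound completes the proof. ∎

Each essential arc requires $O(n)$ evaluations for its tests and at most $n-1$ line searches. By Lemma 8, the expected number of evaluations spent on testing an arc when it is inessential is
$$O(1)+\sum_{k:\,2^k<n}O(2^k)\cdot3\phi2^{-k}=O(\phi\log n).$$
The corresponding expected number of line searches is at most $(n-1)\cdot3\phi/n$. Summing over the arcs gives our last result.

**Theorem 3.** *Let $f$ be a fixed convex, nondecreasing cost, and let the lengths $b_A\in(0,\bar b_A]$ be independent with densities at most $\phi/\bar b_A$. The algorithm of this section solves (1) exactly. In expectation it performs at most $n(n-1)+3\phi m$ line searches and $O(n^2+\phi m\log n)$ other evaluations.*

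In Hooker's accounting, the expected time is $O((n^2+\phi m\log n)(n+g(n)))$, in place of $O(mn(n+g(n)))$. For fixed $\phi$, the gain is a factor of order $\min\{m/n,\ n/\log n\}$.

## 7. Limitations

Theorem 3 gives no gain when $m=O(n)$, and we do not know whether its term $n^2$ can be removed. Theorem 2 concerns costs that are accessible only through queries, so it does not restrict methods for an explicitly given cost. We have not treated general side constraints, and we have not tested the algorithms computationally.
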